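\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}\newtheorem{claim}{Claim}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\CC}{\mathbb{C}}\newcommand{\HH}{\mathsf{H}}
\newcommand{\Fr}{\mathrm{F}}\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\re}{Re}

\title{When Do Convex and Nonconvex Blind Deconvolution Coincide?\\
A Sharp Threshold at $K\sqrt{\log K}$ Bilinear Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when nuclear-norm regularized least squares and its ridge-regularized rank-one factorization return the same estimate of two vectors in $\CC^K$ from $m\gg K$ noisy bilinear Gaussian measurements. For regularization parameters with vanishing shrinkage we prove three results. (1) Agreement has a sharp sample threshold at $m=K\sqrt{\log K}$, with constant one. Below it the two programs differ even without noise, although both remain accurate. (2) Above it, they agree once the regularization exceeds an explicit critical value, and differ otherwise. (3) A suitable Huber loss removes the sample threshold. The previous guarantee gave approximate agreement for $m\gtrsim K\log^6m$.
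\end{abstract}

\section{Introduction and motivation}

Two unknown vectors $h^\star,x^\star\in\CC^K$ are observed through $m$ noisy bilinear equations
\begin{equation}
y_j=b_j^\HH h^\star x^{\star\HH}a_j+\xi_j,\qquad 1\le j\le m .
\end{equation}
Blind deconvolution of two signals from known subspaces takes this form \citep{arr}. With $Z^\star=h^\star x^{\star\HH}$ and $\cA(Z)=(b_j^\HH Za_j)_{j\le m}$, the data are $y=\cA(Z^\star)+\xi$. We study the Gaussian design, in which both $a_j$ and $b_j$ are Gaussian vectors.

\subsection{The convex and nonconvex estimators}

\paragraph{Convex relaxation.} For $\lambda>0$, the estimator $Z_{\mathsf{cvx}}$ minimizes
\begin{equation}
g(Z)=\|y-\cA(Z)\|^2+2\lambda\|Z\|_*,\qquad Z\in\CC^{K\times K}.
\end{equation}

\paragraph{Nonconvex optimization.} The estimator $Z_{\mathsf{ncvx}}$ is $hx^\HH$ for a global minimizer of
\begin{equation}
f(h,x)=\|y-\cA(hx^\HH)\|^2+\lambda\|h\|^2+\lambda\|x\|^2,\qquad h,x\in\CC^K.
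\end{equation}
Balancing the two factors shows that this is the same as minimizing $g$ over matrices of rank at most one.

\begin{definition}
The relaxation is \emph{tight} if $g$ has a unique minimizer and that minimizer has rank one. It is \emph{loose} if every minimizer of $g$ has rank at least two, or equivalently if $\min g<\min f$.
\end{definition}

Under tightness $Z_{\mathsf{cvx}}=Z_{\mathsf{ncvx}}$. The convex program then certifies the global optimum of the nonconvex one, and $2K$ variables describe the solution of a problem in $K^2$ variables.

\subsection{Limits of prior theory}

\citet{cfwy} observed numerically that the two estimators are nearly indistinguishable, and they built their analysis of $Z_{\mathsf{cvx}}$ on this fact. For the Gaussian design, the existing results leave a gap (see Table~\ref{tab}).
\begin{itemize}
\item Accurate estimation by convex programming needs only $m\gtrsim K$ samples \citep{rop}.
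\item The matrix $Z_{\mathsf{cvx}}$ is known to be nearly of rank one when $m\gtrsim K\log^6m$ and $\lambda=C\sigma\sqrt{mK\log m}$, where $\sigma$ is the noise level \citep{cfwy}.
\end{itemize}
One might expect all these logarithms to be artifacts of the proof. We ask two questions.
\begin{enumerate}
\item (Sample size) \emph{Does agreement of the two estimators need more samples than their accuracy does?}
\item (Regularization) \emph{How large must $\lambda$ be for them to agree, and what does this cost in accuracy?}
\end{enumerate}
We answer both with sharp constants. In particular, exactly half a power of the logarithm in the sample size is necessary.

\begin{table}[t]\centering\small
\caption{Guarantees for bilinear Gaussian measurements. Entries marked $\dagger$ are stated for real data.}\label{tab}
\begin{tabular}{l|l|l}\hline
 & Sample size & Conclusion\\\hline\hline
\citet{rop}$^\dagger$ & $m\gtrsim K$ & error bound for a constrained convex program\\
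\citet{cfwy} & $m\gtrsim K\log^6m$ & $Z_{\mathsf{cvx}}$ is within $O(\lambda/m^{10})$ of a rank-one matrix\\
\citet{mc24}$^\dagger$ & RIP, hence $m\gtrsim K^2$ & $Z_{\mathsf{cvx}}$ has rank at most one\\
\citet{mc26}$^\dagger$ & $m\gtrsim K\log K$ & error bound for second-order critical points of $f$\\\hline
\textbf{This paper} & $m\ge(1+\delta)K\sqrt{\log K}$ & tight above an explicit $\lambda$, loose below it\\
\textbf{This paper} & $K\ll m\le(1-\delta)K\sqrt{\log K}$ & loose for every $\lambda=o(m)$\\
\textbf{This paper} & $m\gg K$ & tight with a Huber loss\\\hline
\end{tabular}
\end{table}

\subsection{Organization and notation}

Section~\ref{sec:main} states and explains the results, Section~\ref{sec:prior} relates them to earlier work, and Section~\ref{sec:disc} lists open questions. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_\Fr$ and $\|\cdot\|_*$. We set $\langle X,Y\rangle=\operatorname{tr}(X^\HH Y)$, so that $\cA^*(z)=\sum_jz_jb_ja_j^\HH$. A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$, and logarithms are natural. ``With high probability'' (w.h.p.) means with probability tending to one as $K\to\infty$.

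\section{Main results}\label{sec:main}

\subsection{Sharp thresholds for the squared loss}

\paragraph{Model and assumptions.} All parameters may depend on $K$.

\begin{assumption}\label{as}
The signal is deterministic and scaled so that $\|Z^\star\|_\Fr=1$.
\begin{itemize}
\item The entries of all $a_j$, $b_j$ and of $\zeta\in\CC^m$ are independent standard complex Gaussians, and $\xi=\sigma\zeta$ with $\sigma\ge0$.
\item As $K\to\infty$, we have $m/K\to\infty$, $\log m=O(\log K)$ and $\sigma^2K/m\to0$.
\item The parameter $\lambda$ ranges over $(0,\bar\lambda]$, where $\bar\lambda$ is any sequence with $\bar\lambda=o(m)$.
\end{itemize}
\end{assumption}

The conditions on $\sigma$ and $\lambda$ say that the variance and the shrinkage bias both vanish; see \eqref{eq:risk} below.

\paragraph{Main theory.} Put
\[
\alpha=\frac{K\sqrt{\log m}}{m},\qquad \kappa=\frac{\sqrt{1+8\alpha^2}-1}{2}.
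\]
Then $\kappa<1$ exactly when $\alpha<1$. The critical regularization will be $\sigma\Lambda$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\begin{cases}
2\sqrt{mK}, & m\ge K\log m,\\[1mm]
\dfrac{m+K\log m}{\sqrt{(1-\kappa^2)\log m}}, & K\sqrt{\log m}<m<K\log m .
\end{cases}
\end{equation}

\begin{theorem}[Thresholds for tightness]\label{thm:main}
Fix $\delta\in(0,1)$. Under Assumption~\ref{as}, the following hold w.h.p., simultaneously for all $\lambda\in(0,\bar\lambda]$.
\begin{itemize}
\item[(a)] If $m\le(1-\delta)K\sqrt{\log m}$, the relaxation is loose.
\item[(b)] If $m\ge(1+\delta)K\sqrt{\log m}$, the relaxation is tight when $\lambda\ge(1+\delta)\sigma\Lambda$, and loose when $\lambda\le(1-\delta)\sigma\Lambda$.
\end{itemize}
\end{theorem}

Near the sample threshold $\log m\sim\log K$, so the threshold equals $(1+o(1))K\sqrt{\log K}$. Because the theorem is simultaneous in $\lambda$, no data-driven choice of $\lambda\le\bar\lambda$ escapes part (a).

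\subsection{Removing the threshold with a Huber loss}

For $w\in\CC$ let $\rho_t(w)=|w|^2-(|w|-t)_+^2$ be the Huber loss with knee $t$. For $\tau>0$ define the convex function
\begin{equation}
g_\tau(Z)=\sum_{j=1}^m\rho_{\tau\lambda/K}\big(y_j-b_j^\HH Za_j\big)+2\lambda\|Z\|_* .
\end{equation}

\begin{theorem}[Huber loss and exact error]\label{thm:huber}
Fix $\delta>0$. Under Assumption~\ref{as}, the following hold w.h.p., uniformly over $\lambda\in(0,\bar\lambda]$ with $\lambda\ge(2+\delta)\sigma\sqrt{mK}$.
\begin{itemize}
\item[(a)] The function $g_{1/2}$ has a unique minimizer $Z_{\mathsf{hub}}$, and it has rank one.
\item[(b)] Every choice of $Z_{\mathsf{cvx}}$ and $Z_{\mathsf{ncvx}}$ lies within $o(\lambda/m)$ of $Z_{\mathsf{hub}}$ in Frobenius norm. Each of the three estimators $Z$ satisfies
\begin{equation}\label{eq:risk}
\|Z-Z^\star\|_\Fr^2=(1+o(1))\Big(\frac{\lambda^2}{m^2}+\frac{2\sigma^2K}{m}\Big).
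\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The divergence of $m/K$ may be arbitrarily slow. Consequently, for fixed $\delta$ and $C_0$ there are $C,c>0$ such that Theorems~\ref{thm:main} and~\ref{thm:huber}(a) hold with probability at least $1-\delta$ whenever $K\ge C$, $CK\le m\le K^{C_0}$, $\sigma^2K/m\le c$ and $\bar\lambda\le cm$. Otherwise a sequence of counterexamples would satisfy Assumption~\ref{as}.
\end{remark}

\subsection{Insights}

\begin{itemize}
\item \emph{One sample can break tightness.} Here is an informal summary of the proof. Optimality for $g$ requires $\|\cA^*(y-\cA(Z))\|\le\lambda$. Since $\|b_ja_j^\HH\|\approx K$, no residual may be much larger than $\lambda/K$. Let $\sigma=0$ and $\|h^\star\|=\|x^\star\|=1$, and consider samples with leverage $w=(K/m)(|b_j^\HH h^\star|^2+|a_j^\HH x^\star|^2)$. The largest residual of the rank-one fit among them is about
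\[
\frac\lambda K\cdot\frac{w/2+\alpha\sqrt{2w}}{1+w}.
\]
The term $w/2$ comes from shrinkage, and the second term is an extreme value of the error caused by the other samples. The denominator reflects the pull of a sample on its own fit. The expression first reaches $\lambda/K$ at $\alpha=1$ and $w=2$. The Huber loss caps the contribution of such samples.

\item \emph{Three regimes.} For $m\ge K\log m$, the critical value is the edge of the bulk spectrum of $\cA^*(\xi)$. For $K\sqrt{\log m}\ll m<K\log m$, it is an outlier created by the largest noise entry. For $m\asymp K\sqrt{\log m}$, the effect above contributes the factor $(1-\kappa^2)^{-1/2}$, which diverges at the threshold.

\item \emph{The price of tightness.} By \eqref{eq:risk}, both estimators attain squared error $O(\sigma^2K/m)$, with no logarithm, for every $m\gg K$. The best squared error among tight choices of $\lambda$ is asymptotically $(2+\Lambda^2/(mK))\,\sigma^2K/m$. The prefactor is $6$ for $m\ge K\log m$ and diverges when $m\ll K\log m$. Tightness and the rate $\sigma^2K/m$ can therefore be had together exactly when $m\gtrsim K\log K$.

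\item \emph{The standard tuning.} The choice $\lambda=C\sigma\sqrt{mK\log m}$ of \citet{cfwy} is $o(m)$ under their noise condition. In case (b) of Theorem~\ref{thm:main} it is much larger than $\sigma\Lambda$. For this tuning, $\log^6m$ can thus be replaced by $(1+\delta)\sqrt{\log m}$, but not by $(1-\delta)\sqrt{\log m}$. Their experiment on agreement uses $K=100$ and $m=10K$, where $\log^6m\approx10^5$ and $\sqrt{\log m}\approx2.6$.
\end{itemize}

\section{Prior art}\label{sec:prior}

Analyzing a convex estimator through a nonconvex one goes back to \citet{ccfmy} for matrix completion. \citet{cfwy} carried the method over to blind deconvolution, and theirs is the closest work to ours. Their results also cover Fourier designs, sub-Gaussian noise and gradient descent, with explicit failure probabilities. We do not address those extensions.

For bilinear Gaussian measurements, \citet{rop} obtained error bounds from $O(K)$ samples and showed that the restricted isometry property (RIP) needs order $K^2$ samples. \citet{mc24} bounded the rank of nuclear-norm regularized least squares under RIP; see also \citet{mz26}. He asked whether a similar bound holds under the weaker isometry that $O(K)$ rank-one measurements provide. Theorem~\ref{thm:main}(a) shows that, in the complex model, the exact rank is not preserved at that sample size. \citet{mc26} proved that all second-order critical points of the factored problem are accurate when $m\gtrsim K\log K$, and left their global optimality for $\lambda>0$ open.

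General conditions for recovering the correct rank were given by \citet{bach}, \citet{lst} and \citet{vpf}. They involve the least-squares dual certificate, which for dense Gaussian measurement matrices is valid from about $6K$ samples \citep{cr}. The extra factor $\sqrt{\log K}$ is thus an effect of the bilinear structure. The nearest analogue of our question is the threshold of \citet{wain} for support recovery by the Lasso, and we follow its primal-dual witness strategy.

Several of our tools come from earlier work. Leave-one-out formulas for residuals appear in \citet{ek}, and leave-one-out arguments for blind deconvolution in \citet{mwcc}. The outlier function $F_\beta$ below and the resolvent argument behind it belong to the theory of spiked random matrices \citep{bbp,bgn}. We also use Gaussian conditioning as in \citet{bm}, and the limiting shape of a Gaussian sample \citep{good}. \citet{cc} observed in phase retrieval that one sample can dominate a spectral matrix and that truncation repairs this. The Huber loss has been combined with the nuclear norm for robustness \citep{evdg}. Here it serves to control the rank, and it makes our local problem strongly convex with no incoherence hypothesis.

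\section{Discussion}\label{sec:disc}

Agreement of the convex and nonconvex estimators has its own sample threshold, which is larger than the sample size needed for their accuracy. Three questions remain open. We do not know the rank of $Z_{\mathsf{cvx}}$ in the loose phase. We have not treated $\lambda\asymp m$ or small fixed ratios $m/K$. Finally, under the Fourier design neighbouring vectors $b_j$ are strongly correlated, so the threshold there should depend on blocks of samples and need not agree with ours.

\appendix
\section*{Appendix structure}

Appendix~\ref{app:ncvx} studies $g_\tau$ on rank-one matrices near $Z^\star$ and computes the largest residual of its minimizer. Appendix~\ref{app:cvx} deduces both theorems. Appendix~\ref{app:aux} proves the probabilistic Lemmas~\ref{lem:design}, \ref{lem:iso}, \ref{lem:norm} and~\ref{lem:field}, which do not depend on the other results.

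\section{Analysis: the rank-one problem with Huber loss}\label{app:ncvx}

\subsection{Preliminaries}

By unitary invariance we take $Z^\star=e_1e_1^\HH$. Let $A$ and $B$ have rows $a_j^\HH$ and $b_j^\HH$. Put
\[
p_j=b_j^\HH e_1,\quad q_j=a_j^\HH e_1,\quad P=I-e_1e_1^\HH,\qquad \ep=K/m,\quad L=\log m,\quad\gamma=\ep L,
\]
\[
\ell=\lambda/m,\qquad s=\sigma/\ell,\qquad\beta=\ep s^2=\sigma^2mK/\lambda^2,\qquad\nu=\sqrt{\beta+2\ep}\asymp\sqrt\ep\,(1+s).
\]
In this appendix $\ell$ and $s$ are free parameters in the range
\begin{equation}\label{eq:range}
0<\ell\le\bar\lambda/m=o(1),\qquad 0\le s\le\ep^{-1/2}\quad(\text{that is, }\beta\le1).
\end{equation}
All $O(\cdot)$ and $o(\cdot)$ bounds are uniform over this range and over the indices, sets, vectors and matrices being quantified. After a lemma is stated, we work on the event on which it holds.

Let $[w]_t=w\min\{1,t/|w|\}$ denote clipping, applied entrywise to vectors. Clipping is $1$-Lipschitz, and
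\begin{equation}\label{eq:breg}
0\le\rho_t(w')-\rho_t(w)-2\re\big(\overline{[w]_t}\,(w'-w)\big)\le|w'-w|^2,
\end{equation}
with equality on the right if $|w|,|w'|\le t$. Set
\[
k=\lceil K\ep^{1/4}\rceil,\qquad T=\ep^{-1/3},\qquad\zeta^\circ=[\zeta]_T,\qquad
\cD=\{D:\operatorname{rank}D\le2,\ \|D\|_\Fr\le20\}.
\]
Note that $(1+s)T=o(1/\ep)$. A set of indices is \emph{sparse} if it has at most $10k$ elements, and a vector is sparse if its support is.

\begin{lemma}\label{lem:design}
The following hold w.h.p.
\begin{itemize}
\item[(a)] $\|A\|,\|B\|\le(1+o(1))\sqrt m$. The squared norms of $a_j,b_j,Pa_j,Pb_j$ are $K+O(\sqrt{KL})$.
\item[(b)] For sparse $w$, both $\|\frac1m\cA^*(w)\|$ and $\|\frac1mP\cA^*(w)P\|$ equal $(1+o(1))\ep\|w\|_\infty$.
\item[(c)] For sparse $S$ and any $\Delta$, $\sum_{j\in S}|\cA(\Delta)_j|\le2K\|\Delta\|_*$. Hence at most $k$ entries of $\cA(\Delta)$ exceed $2\ep^{-1/4}\|\Delta\|_*$ in modulus.
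\item[(d)] $\zeta$ and $\zeta^\circ$ differ in at most $k$ entries, and $\|\zeta-\zeta^\circ\|^2=o(K)$.
\end{itemize}
\end{lemma}

In particular, if $\|\Delta\|_*=O(1)$, then at most $k$ entries of $\cA(\Delta)$ exceed $T$.

\begin{lemma}\label{lem:iso}
W.h.p., $\|\frac1m\cA^*([\cA(D)]_T)-D\|=o(1)$ for all $D\in\cD$. Moreover, for all sparse $S$, all $\Delta$, and all $D\in\cD$ with $\|D\|_\Fr=1$,
\begin{equation}\label{eq:rsc}
\Big(\frac1m\sum_{j\notin S}|\cA(\Delta)_j|^2\Big)^{1/2}\ge\re\langle D,\Delta\rangle-o(\|\Delta\|_*).
\end{equation}
In particular, the left side is at least $(1-o(1))\|\Delta\|_\Fr$ when $\operatorname{rank}\Delta\le2$.
\end{lemma}

The next lemma reduces the norm of a dual matrix to its largest coefficient. Define
\[
F_\beta(\theta)=\begin{cases}2\sqrt\beta,&0\le\theta\le\sqrt\beta,\\ \theta+\beta/\theta,&\theta>\sqrt\beta.\end{cases}
\]
This function is Lipschitz in $(\sqrt\beta,\theta)$, nondecreasing in $\theta$ and strictly increasing in $\beta$. It is at least $\max\{\theta,2\sqrt\beta\}$.

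\begin{lemma}\label{lem:norm}
W.h.p.\ the following holds for all $s\in[0,\ep^{-1/2}]$, all $D\in\cD$, and all $z$ that differ from $s\zeta+\cA(D)$ in at most $3k$ entries. Put $\theta=\ep\|z\|_\infty$ and $M=\frac1m\cA^*(z)-D$. If $\theta\le9$, both $\|M\|$ and $\|PMP\|$ equal $F_\beta(\theta)+o(1)$. If $\theta>9$, both exceed $5$.
\end{lemma}

Taking $s=\ep^{-1/2}$, $D=0$ and $z=s\zeta^\circ$ gives
\begin{equation}\label{eq:noise}
\|\tfrac1m\cA^*(\zeta^\circ)\|=(2+o(1))\sqrt\ep .
\end{equation}

\subsection{The local problem}

Fix $\tau\in\{1/2,2\}$. Let $\cB$ be the closed ball of radius $10$ in $\CC^K\times e_1^\perp$. For $X=(u,v)\in\cB$ put
\[
h=(1-\ell)e_1+\ell u,\qquad x=e_1+\ell v,\qquad Z(X)=hx^\HH,
\]
\begin{equation}\label{eq:D}
D(X)=\frac{Z^\star-Z(X)}{\ell}=e_1e_1^\HH-ue_1^\HH-(1-\ell)e_1v^\HH-\ell uv^\HH\in\cD .
\end{equation}
The residual divided by $\ell$ is $r(X)=s\zeta+\cA(D(X))$. Up to an additive constant, $g_\tau(Z(X))/(m\ell^2)$ equals
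\[
J(X)=\frac1m\sum_j\rho_{\tau/\ep}(r_j(X))+\Omega(X),\qquad\Omega(X)=\frac2\ell\big(\|h\|\|x\|-1+\ell\big).
\]
Let $z(X)=[r(X)]_{\tau/\ep}$ and $Y(X)=\frac1m\cA^*(z(X))$. By Lemma~\ref{lem:design}(c,d),
\begin{equation}\label{eq:few}
|r_j(X)|\le(1+s)T=o(1/\ep)\quad\text{for all but at most $2k$ indices }j .
\end{equation}

For an index $j$ and a scalar $|c|\le\tau/\ep$, let $J^{j,c}$ be $J$ with its $j$th loss term replaced by $2\re(\bar c\,r_j(X))$. Thus $J^{j,0}$ leaves out sample $j$. Below, $\wt J$ stands for $J$ or any $J^{j,c}$. If $\wt J=J$, put $\wt Y=Y$ and $\wt\cA=\cA$. If $\wt J=J^{j,c}$, define $\wt Y$ by replacing $z_j(X)$ with $c$, and $\wt\cA$ by deleting the $j$th entry of $\cA$. Lemma~\ref{lem:norm} and \eqref{eq:few} give $\|\wt Y(X)\|=O(1)$ on all of $\cB$.

For a direction $V=(u',v')$ put $\cL_XV=u'x^\HH+hv'^\HH$. Then
\begin{equation}\label{eq:incr}
r(X+V)=r(X)-\cA\big(\cL_XV+\ell u'v'^\HH\big).
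\end{equation}
The derivative of $\wt J$ in direction $V$ is $2\re\langle\nabla\wt J(X),V\rangle$, where
\begin{equation}\label{eq:grad}
\nabla\wt J(X)=\Big(\tfrac{\|x\|}{\|h\|}h-\wt Y(X)x,\ \ P\big(\tfrac{\|h\|}{\|x\|}x-\wt Y(X)^\HH h\big)\Big).
\end{equation}

\subsection{Step 1: Local geometry}

The curvature of $J$ can be large in some directions. We need an upper bound on it only along one direction at a time.

\begin{lemma}\label{lem:geo}
For $X,X+V\in\cB$,
\begin{equation}\label{eq:geo}
(1-o(1))\|V\|^2\le\wt J(X+V)-\wt J(X)-2\re\langle\nabla\wt J(X),V\rangle\le\tfrac1m\|\wt\cA(\cL_XV)\|^2+o(\|V\|^2).
\end{equation}
Hence $\wt J$ has a unique minimizer on $\cB$, which lies within $3\|\nabla\wt J(X)\|$ of any $X\in\cB$. Suppose in addition that
\begin{equation}\label{eq:onestep}
\nabla\wt J(X)=-V+o(\|V\|),\qquad\tfrac1m\|\wt\cA(\cL_XV)\|^2\le(1+o(1))\|V\|^2 .
\end{equation}
Then the minimizer is $X+V+o(\|V\|)$, and $\wt J(X+V)-\min_\cB\wt J=o(\|V\|^2)$.
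\end{lemma}

\begin{proof}
The Hessian of $\Omega$ is $O(\ell)$ on $\cB$, so $\Omega$ contributes $o(\|V\|^2)$ to the middle of \eqref{eq:geo}. Also $\langle\wt Y(X'),\ell u'v'^\HH\rangle=O(\ell\|V\|^2)$ for every $X'\in\cB$.

For the lower bound, apply \eqref{eq:breg} between $r(X)$ and $r(X+V)$. By \eqref{eq:few}, equality holds on the right of \eqref{eq:breg} outside a sparse set $S$, in which we include the modified index. The middle of \eqref{eq:geo} is therefore at least $\frac1m\sum_{i\notin S}|\cA(\Delta)_i|^2-o(\|V\|^2)$, where $\Delta=(Z(X+V)-Z(X))/\ell$. This matrix has rank at most two and equals $u'e_1^\HH+e_1v'^\HH+O(\ell\|V\|)$. Since $v'\perp e_1$, its Frobenius norm is $(1+o(1))\|V\|$, and Lemma~\ref{lem:iso} applies.

For the upper bound, let $r''=r(X)-\cA(\cL_XV)$. By convexity of the losses at $r(X+V)$, their average there exceeds their average at $r''$ by at most $2|\langle\wt Y(X+V),\ell u'v'^\HH\rangle|=o(\|V\|^2)$. Now apply the right inequality of \eqref{eq:breg} between $r(X)$ and $r''$.

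Let $X+U$ be the minimizer. The lower bound in \eqref{eq:geo} gives $\|U\|\le3\|\nabla\wt J(X)\|$. Under \eqref{eq:onestep}, the two bounds give
\[
\|U-V\|^2-(1+o(1))\|V\|^2\le\wt J(X+U)-\wt J(X)\le\wt J(X+V)-\wt J(X)\le-(1-o(1))\|V\|^2 ,
\]
which proves the remaining claims.
\end{proof}

\subsection{Step 2: Locating the minimizer}

Let $z^0=r(0)$, so that $z^0_j=s\zeta_j+p_j\bar q_j$. Define $V^0=(u^0,v^0)$ by
\begin{equation}\label{eq:V0}
u^0=\frac1m\sum_jz_j^0q_jPb_j,\qquad v^0=\frac1m\sum_j\overline{z_j^0}\,p_jPa_j .
\end{equation}

\begin{lemma}\label{lem:field}
On an extension of the probability space there are variables $n_j,n_j'$, depending on $s$, such that the following hold w.h.p.\ for all $s$. Write $W_j=(p_j,q_j,\zeta_j,n_j,n_j')\in\CC^5$.
\begin{itemize}
\item[(a)] $\|u^0\|$ and $\|v^0\|$ equal $(1+o(1))\nu$, and
\[
b_j^\HH u^0=\ep z_j^0q_j+\nu n_j+o(\nu),\qquad a_j^\HH v^0=\ep\overline{z_j^0}\,p_j+\nu n_j'+o(\nu).
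\]
\item[(b)] The empirical moments of $W_1,\dots,W_m$ up to any fixed order are within $o(1)$ of the standard Gaussian moments.
\item[(c)] $\max_j\|W_j\|\le\sqrt L+1$, and every point of norm at most $\sqrt L$ is within distance $4$ of some $W_j$.
\end{itemize}
\end{lemma}

Let $\wh X$ minimize $J$ on $\cB$. Hats denote quantities evaluated at $\wh X$. Put
\[
\wh\theta=\ep\|\wh z\|_\infty\le\tau,\qquad R=\wh Y-\frac{\wh h\,\wh x^\HH}{\|\wh h\|\|\wh x\|}.
\]

\begin{lemma}\label{lem:loc}
We have $\wh X=V^0+o(\nu)$, $\|\wh X\|\le2$ and $J(V^0)-J(\wh X)=o(1)$. Moreover,
\[
\|D(\wh X)\|_\Fr^2=1+2\beta+o(1),\qquad R\wh x=0,\quad R^\HH\wh h=0,\qquad\|R\|=F_\beta(\wh\theta)+o(1).
\]
\end{lemma}

\begin{proof}
We verify \eqref{eq:onestep} at $X=0$ with $V=V^0$. By \eqref{eq:grad},
\[
\nabla J(0)=\big(e_1-Y(0)e_1,\ -(1-\ell)PY(0)^\HH e_1\big).
\]
Since $|w-[w]_t|\le|w|^3/t^2$, Lemmas~\ref{lem:design}(a) and~\ref{lem:field}(b) show that replacing $z(0)$ by $z^0$ changes this vector by $O(\ep^2(1+s)^3)=o(\nu)$. After the replacement, its first coordinate is $1-\frac1m\sum_j(s\zeta_j\bar p_jq_j+|p_jq_j|^2)$. By Chebyshev's inequality this is w.h.p.\ $O((1+s)K^{1/4}m^{-1/2})=o(\nu)$. Hence $\nabla J(0)=-V^0+o(\nu)$.

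Next, $\cA(\cL_0V^0)_j=(b_j^\HH u^0)\bar q_j+(1-\ell)p_j\overline{a_j^\HH v^0}$. By Lemma~\ref{lem:field} this equals $\nu(n_j\bar q_j+p_j\bar n_j')$, up to an error with root mean square $O(\ep(1+s))+o(\nu)=o(\nu)$. Its mean square is thus $(2+o(1))\nu^2=(1+o(1))\|V^0\|^2$. Since $\nu\le1+o(1)$, Lemma~\ref{lem:geo} gives the first three claims. The norm of $D(\wh X)$ then follows from \eqref{eq:D}.

The point $\wh X$ is interior, so \eqref{eq:grad} vanishes there. The first component gives $R\wh x=0$. The second shows that $R^\HH\wh h$ is a multiple of $e_1$. This vector is also orthogonal to $\wh x$, and $\wh x^\HH e_1=1$, so it is zero. Therefore $R$ is the compression of $\wh Y$ by the projections onto $\wh h^\perp$ and $\wh x^\perp$. Both projections are $P+O(\ell)$, and $PD(\wh X)P=O(\ell)$. Lemma~\ref{lem:norm} now gives $\|R\|$.
\end{proof}

It remains to compute $\wh\theta$. Steps 3 and 4 prove the following formula.

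\begin{lemma}\label{lem:max}
Let $\tau=2$. W.h.p., uniformly over \eqref{eq:range}, $\wh\theta=\min\{2,\Theta\}+o(1)$, where
\begin{equation}\label{eq:Theta}
\Theta=\max_{0\le w\le\gamma}\frac{w/2+\sqrt{(\gamma-w)(\beta+\nu^2w)}}{1+w}.
\end{equation}
\end{lemma}

\subsection{Step 3: Leave-one-out residuals}

\paragraph{Reduction to a grid.} For fixed $X$, the residuals are $O(K)$-Lipschitz in $(\ell,s)$, and $\rho_{2/\ep}$ is $(4/\ep)$-Lipschitz. The function $\Omega$ is $O(1)$-Lipschitz in $\ell$, because $\|h\|\|x\|-1+\ell$ is smooth in $\ell$ and vanishes at $\ell=0$. So a change of $m^{-9}$ in $(\ell,s)$ changes $J$ by $O(m^{-8})$. By \eqref{eq:geo} it moves $\wh X$ by $O(m^{-4})$, and hence $\wh\theta$ by $o(1)$. It also changes $\Theta$ by $o(1)$. It therefore suffices to treat a grid of $O(m^{19})$ parameter values. Each conditional Gaussian estimate below fails with probability $O(m^{-50})$, so w.h.p.\ they all hold for every $j$ and every grid point.

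Let $X^{(j)}=(u^{(j)},v^{(j)})$ minimize $J^{j,0}$ on $\cB$, chosen as a measurable function of the samples other than $j$. Let $h^{(j)},x^{(j)}$ be its factors, and put
\[
\wt p_j=b_j^\HH h^{(j)},\quad\wt q_j=a_j^\HH x^{(j)},\quad\wt w_j=\ep(|\wt p_j|^2+|\wt q_j|^2),\qquad\phi_j=b_j^\HH u^{(j)},\quad\psi_j=a_j^\HH v^{(j)}.
\]
By independence, $\wt p_j,\wt q_j,\phi_j,\psi_j$ are all $O(\sqrt L)$. The definitions give
\begin{equation}\label{eq:cavity}
\begin{gathered}
\wt p_j=(1-\ell)p_j+\ell\phi_j,\qquad\wt q_j=q_j+\ell\psi_j,\\
r_j(X^{(j)})=s\zeta_j+p_j\bar q_j-\phi_j\bar q_j-(1-\ell)p_j\bar\psi_j-\ell\phi_j\bar\psi_j .
\end{gathered}
\end{equation}

\paragraph{Proximity.} Since $\nabla J(\wh X)=0$ and $|\wh z_j|/m\le2/K$, formula \eqref{eq:grad} gives
\[
\|\nabla J^{j,0}(\wh X)\|\lesssim K^{-1/2}\big(|a_j^\HH\wh x|+|b_j^\HH\wh h|\big)\lesssim\sqrt{L/K}+\ell=o(1).
\]
Thus $X^{(j)}$ is within $o(1)$ of $\wh X$. In particular it is interior, and $\nabla J^{j,0}(X^{(j)})=0$.

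Now take $\wt J=J^{j,c}$ with $c=\wh z_j$. Its gradient vanishes at $\wh X$, so $\wh X$ is its minimizer. Its gradient at $X^{(j)}$ is $-V_j$, where
\[
V_j=\frac1m\big(\wh z_j\wt q_jb_j,\ \overline{\wh z_j}\,\wt p_jPa_j\big),\qquad\|V_j\|^2=(1+o(1))\frac{|\wh z_j|^2\wt w_j}{m}.
\]
Hence $\|\wh X-X^{(j)}\|\le3\|V_j\|=O(\sqrt{L/K})$ for every $j$. Comparing $X^{(j)}$ with $X^{(i)}$, we obtain
\begin{equation}\label{eq:incoh}
|a_i^\HH x^{(j)}|+|b_i^\HH h^{(j)}|=O(\sqrt L)\quad\text{for all }i,j .
\end{equation}

\paragraph{Curvature along $V_j$.} For $\eta\in\CC^2$, let $M_\eta$ be the matrix with rows
\[
\big(\eta_1(x^{(j)\HH}a_i)\,b_i^\HH,\ \ \eta_2(b_i^\HH h^{(j)})\,(Pa_i)^\top\big),\qquad i\ne j .
\]
It is independent of the standard Gaussian vector $\mathsf g=(b_j,\bar a_j)\in\CC^{2K}$, and
\[
\wt\cA(\cL_{X^{(j)}}V_j)=\frac{\wh z_j}{m}M_\eta\,\mathsf g\quad\text{for }\eta=(\wt q_j,\overline{\wt p_j}).
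\]
For a fixed unit $\eta$, Gaussian concentration gives $\|M_\eta\mathsf g\|\le\|M_\eta\|_\Fr+O(\sqrt L)\|M_\eta\|$. Lemma~\ref{lem:design}(a) gives $\|M_\eta\|_\Fr^2\le(1+o(1))mK$, and \eqref{eq:incoh} gives $\|M_\eta\|=O(\sqrt{mL})$. So $\|M_\eta\mathsf g\|\le(1+o(1))\sqrt{mK}\|\eta\|$ on a $(1/m)$-net of the unit sphere. By linearity in $\eta$, the same bound holds for all $\eta$. This verifies \eqref{eq:onestep}, and Lemma~\ref{lem:geo} yields
\[
\wh X-X^{(j)}=V_j+o(\|V_j\|).
\]

\paragraph{The residual identity.} The map $V\mapsto b_j^\HH(\cL_{X^{(j)}}V)a_j$ has norm $O(\sqrt{m\wt w_j})$, and its value at $V_j$ is $(1+o(1))\wh z_j\wt w_j$. The bilinear term in \eqref{eq:incr} contributes $O(\ell K\|V_j\|^2)=O(\ell|\wh z_j|\wt w_j)$, because $\ep|\wh z_j|\le2$. Therefore
\[
r_j(X^{(j)})=\wh r_j+(1+o(1))\wt w_j\wh z_j .
\]
Here $\wh r_j=t\wh z_j$ for some $t\ge1$, with $t=1$ unless $\ep|\wh z_j|=2$. Taking moduli gives
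\begin{equation}\label{eq:res}
\ep|\wh z_j|=\min\Big\{2,\ (1+o(1))\frac{\ep|r_j(X^{(j)})|}{1+\wt w_j}\Big\}.
\end{equation}

\paragraph{Identifying $\phi_j$ and $\psi_j$.} By \eqref{eq:cavity} and \eqref{eq:res}, $|\wh z_j|=O((1+s)L)$. Hence $\|V_j\|=O(\nu L^{3/2}/\sqrt m)=o(\nu)$. The $j$th summands in \eqref{eq:V0} obey the same bound. Let $u^{0,j}$ be $u^0$ without its $j$th summand. Then $u^{(j)}-u^{0,j}$ is independent of sample $j$, and it has norm $o(\nu)$ by Lemma~\ref{lem:loc}. Thus $\phi_j=b_j^\HH u^{0,j}+o(\nu\sqrt L)$. By Lemma~\ref{lem:design}(a),
\[
b_j^\HH(u^0-u^{0,j})=z_j^0q_j\|Pb_j\|^2/m=\ep z_j^0q_j+o(\nu).
\]
The same argument applies to $v$. Lemma~\ref{lem:field}(a) now gives
\begin{equation}\label{eq:fields}
\phi_j=\nu\big(n_j+o(\sqrt L)\big),\qquad\psi_j=\nu\big(n_j'+o(\sqrt L)\big).
\end{equation}

\subsection{Step 4: The largest residual}

We finish the proof of Lemma~\ref{lem:max}. Put $\chi=\nu\sqrt\gamma$.

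\paragraph{The case $\chi\le20$.} Here $\sqrt\ep\,\phi_j$ and $\sqrt\ep\,\psi_j$ are $O(1)$. For $W=(p,q,\zeta,n,n')\in\CC^5$ put
\[
w=\ep(|p|^2+|q|^2),\qquad\Psi(W)=\frac{\ep\,|p\bar q+s\zeta-\nu n\bar q-\nu p\bar n'|}{1+w},
\]
and let $w_j$ be the value of $w$ at $W_j$. By \eqref{eq:cavity} and \eqref{eq:fields}, $1+\wt w_j=(1+o(1))(1+w_j)$. Likewise, $\ep|r_j(X^{(j)})|$ equals the numerator of $\Psi(W_j)$ up to $o(1+\sqrt{w_j})$. So \eqref{eq:res} gives $\ep|\wh z_j|=\min\{2,\Psi(W_j)\}+o(1)$.

On the ball $\|W\|\le2\sqrt L$ we have $\Psi=O(1)$. Its numerator and denominator have local Lipschitz constants $O(\sqrt\ep(1+\sqrt w))$, so $\Psi$ is $O(\sqrt\ep)$-Lipschitz there. By Lemma~\ref{lem:field}(c),
\[
\max_j\Psi(W_j)=\max_{\|W\|\le\sqrt L}\Psi(W)+o(1).
\]
For fixed $(p,q)$, the vector $(\zeta,n,\bar n')$ ranges over a ball of radius $\sqrt{L-w/\ep}$. The largest numerator is then $\ep|pq|+\sqrt{(\gamma-w)(\beta+\nu^2w)}$. For fixed $w$, the largest value of $\ep|pq|$ is $w/2$. The maximum is therefore $\Theta$.

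\paragraph{The case $\chi>20$.} Since $\nu^2\le2$, we have $\gamma\ge200$. The choice $w=2$ gives $\Theta\ge(1+\chi)/3>2$. The point $(\ep^{-1/2},\ep^{-1/2},0,\sqrt L/2,\sqrt L/2)$ has norm at most $\sqrt L$, so some $W_j$ is within distance $4$ of it. For this $j$, \eqref{eq:cavity} and \eqref{eq:fields} give
\[
\ep r_j(X^{(j)})=1+o(1)-(1+o(1))(\chi+\ell\chi^2/4),\qquad\wt w_j=(2+o(1))(1+\ell\chi/2)^2 .
\]
The ratio in \eqref{eq:res} is thus at least $(1-o(1))\chi/(6+3\ell\chi)-1/3-o(1)\ge3-o(1)$. Hence $\wh\theta=2$. \qed

\section{Analysis: from the rank-one problem to the convex program}\label{app:cvx}

\subsection{Two key lemmas}

Let $\Delta_\perp$ be the compression of a matrix $\Delta$ by the projections onto $\wh h^\perp$ and $\wh x^\perp$. Then $\Delta-\Delta_\perp$ has rank at most two and is orthogonal to $\Delta_\perp$.

\begin{lemma}\label{lem:cert}
Suppose that $\beta\le1$ and $\|R\|<1$. Then $\wh Z$ is the unique minimizer of $g_\tau$. More precisely, for every $\Delta$,
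\begin{equation}\label{eq:cert}
\frac{g_\tau(\wh Z+\ell\Delta)-g_\tau(\wh Z)}{m\ell^2}\ge\frac1m\sum_jd_j+2(1-\|R\|)\|\Delta_\perp\|_* ,
\end{equation}
where $d_j\ge0$ is the middle of \eqref{eq:breg} with $t=\tau/\ep$, $w=\wh r_j$ and $w'=\wh r_j-\cA(\Delta)_j$.
\end{lemma}

\begin{proof}
The average loss changes by $\frac1m\sum_jd_j-2\re\langle\wh Y,\Delta\rangle$. By the subgradient inequality for the nuclear norm at $\wh Z$, the penalty changes by at least $2\re\langle\wh Y-R,\Delta\rangle+2\|\Delta_\perp\|_*$. Since $R=R_\perp$, adding the two gives \eqref{eq:cert}. If its right side is zero, then $\Delta$ has rank at most two, and $\cA(\Delta)_j=0$ whenever $|\wh r_j|<\tau/\ep$. By \eqref{eq:few} and Lemma~\ref{lem:iso}, $\Delta=0$.
\end{proof}

\begin{lemma}\label{lem:calc}
For $\beta\le1$ put $\Gamma=F_\beta(\min\{2,\Theta\})$. There is $c>0$ such that, for large $K$, $\Gamma\le1-c$ wherever Theorem~\ref{thm:main} asserts tightness, and $\Gamma\ge1+c$ wherever it asserts looseness.
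\end{lemma}

This deterministic lemma is proved in Appendix~\ref{app:calc}.

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\tau=2$.

\paragraph{Tightness.} By the arithmetic-geometric mean inequality, $\Lambda\ge2\sqrt{mK}$. So $\lambda\ge\sigma\Lambda$ implies $\beta\le1/4$. Lemmas~\ref{lem:loc}, \ref{lem:max} and~\ref{lem:calc} give $\|R\|=\Gamma+o(1)<1$ and $\wh\theta\le F_\beta(\wh\theta)<1$. No residual is clipped, so $g(\wh Z)=g_2(\wh Z)$. Since $g\ge g_2$ everywhere, Lemma~\ref{lem:cert} shows that the rank-one matrix $\wh Z$ is the unique minimizer of $g$.

\paragraph{Looseness.} Suppose that for some $\lambda\le\bar\lambda$ a matrix $Z$ of rank at most one minimizes $g$. We show that $\beta\le1$ and $\Gamma\le1+o(1)$, which suffices by Lemma~\ref{lem:calc}.

Put $\Delta=Z^\star-Z$ and $d=\max\{\ell,\sigma\sqrt\ep\}=o(1)$. Optimality gives
\begin{equation}\label{eq:kkt}
\big\|\tfrac1m\cA^*(\sigma\zeta+\cA(\Delta))\big\|\le\ell .
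\end{equation}
Pair this matrix with $\Delta$, and split $\zeta$ into $\zeta^\circ$ and $\zeta-\zeta^\circ$. By \eqref{eq:noise} and Lemma~\ref{lem:design}(d),
\[
\tfrac1m\|\cA(\Delta)\|^2\le(3+o(1))\sqrt2\,d\,\|\Delta\|_\Fr+o(d)\,\|\cA(\Delta)\|/\sqrt m .
\]
Lemma~\ref{lem:iso} now yields $\|\Delta\|_\Fr\le5d$. As $Z$ has rank one, $Z=Ze_1e_1^\HH Z/Z_{11}$, and so $\|P\Delta P\|=O(d^2)$.

Apply Lemma~\ref{lem:norm} with $\sigma/d$ in place of $s$, with $D=\Delta/d$ and with $z=(y-\cA(Z))/d$. By \eqref{eq:kkt}, $\|PMP\|\le1+o(1)$. Hence
\begin{equation}\label{eq:nec}
F_{\ep\sigma^2/d^2}(\theta)\le1+o(1),\qquad\theta=\ep\|z\|_\infty .
\end{equation}
Since $F_1\ge2$, this rules out $d=\sigma\sqrt\ep$. Thus $d=\ell$, $\beta<1$ and $\theta\le1+o(1)$.

Taking $h=Ze_1$ and $x^\HH=e_1^\HH Z/Z_{11}$ shows that $Z=Z(X)$ with $\|X\|\le7$. Because $\theta<2$, the functions $g$ and $g_2$ agree near $Z$. So $Z$ also minimizes the convex function $g_2$. It follows that $X=\wh X$ and $\theta=\wh\theta$. Now \eqref{eq:nec} and Lemma~\ref{lem:max} give $\Gamma\le1+o(1)$. \qed

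\subsection{Proof of Theorem~\ref{thm:huber}}

Take $\tau=1/2$. Since $\beta\le(2+\delta)^{-2}$, Lemma~\ref{lem:loc} gives
\[
\|R\|\le F_\beta(1/2)+o(1)=\tfrac12+2\beta+o(1)\le1-c
\]
for some $c=c(\delta)>0$. Lemma~\ref{lem:cert} proves (a), with $Z_{\mathsf{hub}}=\wh Z$. Lemma~\ref{lem:loc} gives \eqref{eq:risk} for $\wh Z$, because $\ell^2\beta=\sigma^2K/m$.

By \eqref{eq:D} and Lemma~\ref{lem:field}, $\frac1m\sum_j|r_j(V^0)|^6=O((1+s)^6)=O(\ep^{-3})$. Also $|w|^2-\rho_t(w)\le|w|^6/t^4$. Hence $g$ and $g_{1/2}$ differ by $O(\ep m\ell^2)$ at the rank-one matrix $Z(V^0)$. For $Z=Z_{\mathsf{cvx}}$ or $Z=Z_{\mathsf{ncvx}}$, Lemma~\ref{lem:loc} then gives
\[
g_{1/2}(Z)\le g(Z)\le g(Z(V^0))\le g_{1/2}(\wh Z)+o(m\ell^2).
\]
By convexity, $g_{1/2}$ obeys the same bound on the segment from $\wh Z$ to $Z$. It suffices to show that every point $\wh Z+\ell\Delta$ of this segment with $\|\Delta\|_\Fr\le1$ has $\|\Delta\|_\Fr=o(1)$.

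By \eqref{eq:cert}, $\|\Delta_\perp\|_*=o(1)$, so $\|\Delta\|_*\le2$. By \eqref{eq:few} and Lemma~\ref{lem:design}(c), $d_j=|\cA(\Delta)_j|^2$ outside a sparse set $S$. So \eqref{eq:cert} also shows that the left side of \eqref{eq:rsc} is $o(1)$. Taking $D$ proportional to $\Delta-\Delta_\perp$ in \eqref{eq:rsc} gives $\|\Delta-\Delta_\perp\|_\Fr=o(1)$. This proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:calc}}\label{app:calc}

Consider any sequence of parameters in one of the regions of Theorem~\ref{thm:main}. Pass to a subsequence along which $\alpha,\beta,\gamma,\beta\gamma,\Theta$ and $\Gamma$ converge in $[0,\infty]$. It suffices to show that $\lim\Gamma$ lies strictly on the claimed side of $1$. Note that $\alpha^2=\ep\gamma$.

\paragraph{Case 1: $\gamma$ has a finite limit.} Then $\alpha,\kappa\to0$, so we are in part (b). We use the same letters for the limits. Put
\[
\gamma_+=\max\{\gamma,1\},\qquad\beta_*=\frac{\gamma_+}{(1+\gamma_+)^2},\qquad\theta_*=\frac{\gamma_+}{1+\gamma_+}.
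\]
Then $\theta_*^2=\beta_*\gamma_+$ and $F_{\beta_*}(\theta_*)=1$. By \eqref{eq:Lambda}, $mK/\Lambda^2\to\beta_*$. So the tight region has $\beta<\beta_*$ and the loose region has $\beta>\beta_*$. In the limit $\nu^2=\beta$.

If $\beta<\beta_*$, the numerator in \eqref{eq:Theta} is at most
\[
\frac w2+\theta_*\sqrt{\Big(1-\frac w{\gamma_+}\Big)(1+w)}\le\frac w2+\theta_*\Big(1+\frac w2-\frac w{2\gamma_+}\Big)=\theta_*(1+w).
\]
Thus $\Gamma\le F_\beta(\theta_*)<1$. Now let $\beta>\beta_*$. If $\gamma\le1$, then $\Gamma\ge2\sqrt\beta>1$. If $\gamma>1$, the choice $w=0$ gives $\Theta\ge\sqrt{\beta\gamma}>\theta_*$, so $\Gamma\ge F_\beta(\theta_*)>1$.

\paragraph{Case 2: $\gamma\to\infty$.} Let $t=\lim\beta\gamma=\lim\sigma^2K^2L/\lambda^2$, and write $\alpha,\kappa$ for their limits. In part (a) we have $\kappa>1$. In part (b), \eqref{eq:Lambda} gives $t=(1-\kappa^2)\lim(\sigma\Lambda/\lambda)^2$ with $\kappa<1$. So the tight region has $t+\kappa^2<1$, and both loose regions have $t+\kappa^2>1$.

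If $t$ or $\alpha$ is infinite, the choice $w=2$ gives $\Theta\to\infty$, and $\lim\Gamma\ge2$. Otherwise $\beta\to0$, so $\lim\Gamma=\min\{2,\lim\Theta\}$. Along the sequence,
\[
(\gamma-w)(\beta+\nu^2w)=(1-w/\gamma)\big(\beta\gamma(1+w)+2\ep\gamma w\big).
\]
Drop the first factor for an upper bound, and fix $w$ for a lower bound. This gives
\[
\lim\Theta=\sup_{w\ge0}\frac{w/2+\sqrt{t(1+w)+2\alpha^2w}}{1+w}.
\]
Using $2\alpha^2=\kappa^2+\kappa$, we have the identity
\[
(1+w/2)^2-t(1+w)-2\alpha^2w=(1-\kappa^2-t)(1+w)+(w/2-\kappa)^2 .
\]
The ratio is below or above $1$ according as this expression is positive or negative. If $t+\kappa^2<1$, it is positive for all $w$. The ratio tends to $1/2$ as $w\to\infty$, so its supremum is then below $1$. If $t+\kappa^2>1$, the expression is negative at $w=2\kappa$, so the supremum exceeds $1$. \qed

\section{Auxiliary lemmas}\label{app:aux}

We use the complex forms of three standard tools \citep{ver}.
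\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$.
\item For $n\le N$, the singular values of an $n\times N$ standard Gaussian matrix lie within $C(\sqrt n+t)$ of $\sqrt N$ with probability at least $1-2e^{-t^2}$.
\item (Bernstein) If the $X_j$ are independent and centered with subexponential norm at most $1$, then $\mathbb P(|\sum_jc_jX_j|>t)\le4\exp(-c\min\{t^2/\sum_j|c_j|^2,\ t/\max_j|c_j|\})$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:design}}

Part (a) follows from the singular value bound and a union bound. The logarithm of the number of sparse sets is $O(k\log(em/k))=o(K)$. The same bound therefore shows that w.h.p., for every sparse $S$,
\begin{equation}\label{eq:sub}
\text{the $|S|$ singular values of each of }A_S,\ B_S,\ A_SP,\ B_SP\text{ are }(1+o(1))\sqrt K ,
\end{equation}
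where the subscript selects rows. For $w$ supported on $S$ we have $\cA^*(w)=B_S^\HH\operatorname{diag}(w_S)A_S$, which gives (b). Part (c) follows from (b) by duality. For (d), the expected number of clipped entries and $\mathbb E\|\zeta-\zeta^\circ\|^2$ are both at most $me^{-T^2}=o(K\ep^{1/4})$. Apply Markov's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:iso}}

\paragraph{Concentration.} Fix $D\in\cD$ and unit vectors $u,v$. The variables $[\cA(D)_j]_T(u^\HH b_j)(a_j^\HH v)$ are i.i.d.\ with subexponential norm $O(T)$. Without clipping their mean would be $u^\HH Dv$. Clipping changes the mean by $O(1/T)$, since $|w-[w]_T|\le|w|^2/T$. By Bernstein's inequality, their average deviates from its mean by more than $\ep^{1/8}$ with probability at most $4\exp(-cK\ep^{-1/12})$.

\paragraph{Union bound.} Covering the rank-one factors gives an $\ep$-net of $\cD$ in Frobenius norm of size $\exp(O(K\log(1/\ep)))$. A union bound over this net, and over $1/4$-nets for $u$ and $v$, proves the first claim on the net.

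\paragraph{Approximation.} Let $D,D'\in\cD$ satisfy $\|D-D'\|_\Fr\le\ep$, and put $w=[\cA(D)]_T-[\cA(D')]_T$. All entries of $w$ are at most $2T$ in modulus. By Lemma~\ref{lem:design}(c), all but $k$ of them are at most $4\ep^{3/4}$. Lemma~\ref{lem:design}(a,b) gives $\|\frac1m\cA^*(w)\|=O(\ep^{3/4}+\ep T)=o(1)$. This extends the first claim to all of $\cD$.

For \eqref{eq:rsc}, put $z=[\cA(D)]_T$. The first claim gives $\frac1m\|z\|^2\le\frac1m\langle z,\cA(D)\rangle=1+o(1)$. Together with Lemma~\ref{lem:design}(c), it also gives
\[
\re\langle D,\Delta\rangle-o(\|\Delta\|_*)\le\tfrac1m\re\langle z,\cA(\Delta)\rangle\le(1+o(1))\Big(\frac1m\sum_{j\notin S}|\cA(\Delta)_j|^2\Big)^{1/2}+2\ep T\|\Delta\|_* .
\]
Rearranging proves \eqref{eq:rsc}. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}

We need the following version of the outlier formula for perturbations of growing rank.

\begin{claim}\label{cl}
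Let $G$ be a $K\times K$ standard complex Gaussian matrix divided by $\sqrt K$, and fix $\eta>0$. There is $c_\eta>0$ such that for large $K$, all $\beta\in[0,1]$, and all deterministic $E$ with $\operatorname{rank}E\le10k$ and $\|E\|\le11$,
\[
\mathbb P\big(\,\big|\|\sqrt\beta\,G+E\|-F_\beta(\|E\|)\big|>\eta\,\big)\le e^{-c_\eta K}.
\]
\end{claim}

\paragraph{Reduction.} Write $z=s\zeta^\circ+[\cA(D)]_T+w$. Then $w$ has at most $5k$ nonzero entries, and $\ep\|w\|_\infty=\theta+o(1)$. By Lemma~\ref{lem:iso}, $M=\frac1m\cA^*(s\zeta^\circ+w)+o(1)$. It suffices to prove that
\begin{equation}\label{eq:goal}
\|\tfrac1m\cA^*(s\zeta^\circ+w)\|=F_\beta(\ep\|w\|_\infty)+o(1)
\end{equation}
uniformly over $s$ and over sparse $w$ with $\ep\|w\|_\infty\le10$. Indeed, the case $\theta>9$ then follows from \eqref{eq:goal} with $w=0$, Lemma~\ref{lem:design}(b) and the triangle inequality. For $PMP$, apply \eqref{eq:goal} to the Gaussian vectors $Pa_j,Pb_j$ in dimension $K-1$.

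\paragraph{Gaussian representation.} For sparse $S$ put $\Sigma_S=\frac1m\sum_{j\notin S}|\zeta_j^\circ|^2b_jb_j^\HH$. W.h.p., $\sum_j|\zeta_j^\circ|^2=(1+o(1))m$ and $\sum_j|\zeta_j^\circ|^4=O(m)$. Conditionally on $\zeta$, Bernstein's inequality and a net give $\|\Sigma_\emptyset-I\|\le o(1)+O(\sqrt\ep+\ep T^2)=o(1)$. By \eqref{eq:sub}, $\|\Sigma_S-\Sigma_\emptyset\|\le2\ep T^2=o(1)$ for every sparse $S$. Given $(B,\zeta,A_S)$, the matrix
\[
G_S=(mK\Sigma_S)^{-1/2}\sum_{j\notin S}\zeta_j^\circ b_ja_j^\HH
\]
has the law of $G$. The noise terms with $j\in S$ contribute at most $2\ep sT=o(1)$. So for $w$ supported on $S$,
\[
\tfrac1m\cA^*(s\zeta^\circ+w)=\sqrt\beta\,\Sigma_S^{1/2}G_S+E+o(1),\qquad E=\tfrac1m\cA^*(w).
\]

\paragraph{Union bound.} For deterministic $w$, the matrix $E$ is independent of $G_S$. Apply Claim~\ref{cl} conditionally, for every sparse $S$ and every point of an $\eta$-net for $(\sqrt\beta,\ep w)$ in the maximum norm. There are $e^{o(K)}$ such choices. Including $\beta=1$ and $w=0$ among them gives $\|G_S\|\le3$ for all $S$. Lemma~\ref{lem:design}(b) identifies $\|E\|$ and controls the passage from the net to all $w$. Thus \eqref{eq:goal} holds w.h.p.\ with error $O(\eta)$, and $\eta$ is arbitrary. \qed

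\begin{proof}[Proof of Claim~\ref{cl}]
By Gaussian concentration, it suffices to prove convergence in probability along sequences on which $\beta$ and $\|E\|$ converge. The case $\beta\to0$ is immediate. By scaling we may then assume $\beta=1$ and $\|E\|\to\theta<\infty$.

Let $H=\left(\begin{smallmatrix}0&G\\G^\HH&0\end{smallmatrix}\right)$, define $\mathcal E$ from $E$ in the same way, and let $\Pi$ project onto the range of $\mathcal E$. The largest eigenvalue of $H+\mathcal E$ is $\|G+E\|$. We use two classical facts \citep{bs}: in probability, $\|H\|\to2$, and the spectral distribution of $H$ converges to the semicircle law on $[-2,2]$. For $t>2$, the integral of $1/(t-x)$ against this law is the root $\mu(t)\in(0,1)$ of $\mu+1/\mu=t$.

Fix $t>2$ and put $\varphi(x)=1/(t-\min\{x,1+t/2\})$. The law of $H$ is invariant under block-diagonal unitaries and under swapping the two blocks. Hence $\mathbb E\varphi(H)=(\mu(t)+o(1))I$. For a unit vector $v$, the quantity $v^\HH\varphi(H)v$ is an $O(K^{-1/2})$-Lipschitz function of $\sqrt KG$. Gaussian concentration and a net of size $e^{O(k)}$ in the range of $\Pi$ give, w.h.p.,
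\begin{equation}\label{eq:isot}
\|\Pi(t-H)^{-1}\Pi-\mu(t)\Pi\|=o(1).
\end{equation}

If $t>F_1(\theta)$, then $\theta\mu(t)<1$. So \eqref{eq:isot} gives $\mathcal E\preceq\|E\|\Pi\prec t-H$, that is, $\|G+E\|<t$. Conversely, $\|G+E\|$ is at least the $(10k+1)$th singular value of $G$, which tends to $2$. This settles the case $\theta\le1$.

If $\theta>1$, take $t=\theta+1/\theta$, so that $\mu(t)=1/\theta$. Let $v$ be a unit vector with $\mathcal Ev=\|E\|v$, and put $v'=(t-H)^{-1}v$. Then $\|v'\|\ge1/(t+3)$, while \eqref{eq:isot} gives $(t-H-\mathcal E)v'=v-\mathcal E\Pi(t-H)^{-1}\Pi v=o(1)$. So $H+\mathcal E$ has an eigenvalue $t+o(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:field}}

Let $\omega=(\sqrt2,s)^\top$, so that $\sqrt\ep\|\omega\|=\nu$. Let $C\in\CC^{m\times2}$ have rows $C_j=(p_j|q_j|^2/\sqrt2,\ \zeta_jq_j)$. Then $C_j\omega=z_j^0q_j$ and $\mathbb E\,C^\HH C=mI$. Let $B_0$ be $B$ without its first column, and put $U=B_0^\HH C/\sqrt{mK}$. Identifying $e_1^\perp$ with $\CC^{K-1}$, we have $u^0=\sqrt\ep\,U\omega$. The matrix $B_0$ is independent of $C$. By Chebyshev's inequality, w.h.p.\ both $C^\HH C/m$ and $U^\HH U$ equal $I+O(K^{-1/3})$. This gives $\|u^0\|=(1+o(1))\nu$.

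Let $\Pi$ project onto the columns of $C$, and let $B_1$ be an independent copy of $B_0$. Given $(p,q,\zeta)$, the matrix $B'=\Pi B_1+(I-\Pi)B_0$ is standard Gaussian and independent of $U$. Hence $N=B'U(U^\HH U)^{-1/2}$ is a standard Gaussian $m\times2$ matrix, independent of $(p,q,\zeta)$. Moreover,
\[
B_0U=\sqrt{mK}\,C(C^\HH C)^{-1}U^\HH U+(I-\Pi)N(U^\HH U)^{1/2}.
\]
W.h.p., the rows of $C$ and $N$ have norm $O(L^{3/2})$, and $\|C^\HH N\|=O(\sqrt{mL})$. So the rows of $\Pi N$ are $o(1)$, and the $j$th row of $B_0U$ is $\sqrt\ep\,C_j+N_j+o(1)$. Multiplying by $\sqrt\ep\,\omega$ proves (a) for $u^0$, with $n_j=N_j\omega/\|\omega\|$.

For $v^0$, use the same construction with $A$ and the rows $(q_j|p_j|^2/\sqrt2,\ \bar\zeta_jp_j)$. It yields $N'$ and $n_j'=N_j'\omega/\|\omega\|$. Given $(p,q,\zeta)$, the matrices $N$ and $N'$ are independent. Thus the vectors $(p_j,q_j,\zeta_j,N_j,N_j')$ are i.i.d.\ standard Gaussian in $\CC^7$, and they do not depend on $s$. For each $s$, the $W_j$ are their images under an orthogonal projection onto a copy of $\CC^5$. It therefore suffices to prove (b) and (c) in $\CC^7$.

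Part (b) is the law of large numbers. The probability that some point has norm above $\sqrt L+1$ is $O(mL^6e^{-(\sqrt L+1)^2})=o(1)$. Finally, take a $1$-net of the ball of radius $\sqrt L-2$ with $O(L^7)$ points. The unit ball around each net point has Gaussian measure at least $ce^{2\sqrt L}/m$. It is therefore empty with probability at most $\exp(-ce^{2\sqrt L})$. A union bound proves (c). \qed

\end{document}
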